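\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\KL}{{\rm KL}}

\begin{document}

\begin{center}
{\LARGE\bf When Is a Predictor a Local Smoother?}\\[4pt]
{\large\bf Balanced Smoothers and Single Trees under a Gaussian Design}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Forest guided smoothing replaces a black box by a local linear smoother whose bandwidth matrix varies with the target point. Verdinelli and Wasserman asked which predictors can be approximated in this way. We give a dimension-free answer for bounded predictors, Gaussian covariates, Gaussian kernels and balanced smoothers. Balanced means that the total weight given to a training point is bounded above everywhere, and below on most of the space. Suppose that such a smoother has $N$ effective degrees of freedom and that its local fits match the predictor in mean square on their windows. Then, however the bandwidth matrices were chosen, the predictor is also matched by a single tree with oblique splits and average depth $O(\log^2N)$. Conversely, a tree of depth $D$ yields such a smoother with $\log N=O(D\log D)$. These orders hold at fixed accuracy and balance. Our general bound lets the balance constant grow, and in that form the exponent two is optimal. As an application, a voting forest of $d$ trees, each with two splits, requires $N\ge e^{c\sqrt d}$.
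\end{abstract}

\section{Introduction}

Verdinelli and Wasserman (2021) use a random forest to assign a bandwidth matrix $H_x$ to each point $x$, and then work with the resulting local linear smoother in place of the forest. The smoother tracked the forest well in their examples. They suspected that this might fail in complex high dimensional problems, and they closed by asking when a complex predictor admits such an approximation.

The difficulty is the size of the class. At every point the smoother may choose which directions to ignore and how closely to look in the others. Neither choice has to be continuous in $x$. The usual curse of dimensionality, which concerns round windows, says little about such a class.

We show that, for Gaussian covariates and kernels, this freedom amounts to that of one shallow tree with oblique splits. We impose two requirements on the smoother. Its local linear models must fit the bounded predictor on their windows, and it must use the training data in a balanced way. At fixed accuracy and balance,
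$$
\begin{array}{rcl}
\text{$N$ degrees of freedom} &\Longrightarrow& \text{one tree of depth } O(\log^2N),\\[2pt]
\text{one tree of depth $D$} &\Longrightarrow& e^{O(D\log D)} \text{ degrees of freedom}.
\end{array}
$$
No constant depends on the dimension $d$. We assume no smoothness of the predictor, no regularity of $x\mapsto H_x$ beyond measurability, and no bound on condition numbers. In this setting, then, a forest or a network has a smoother of quasi-polynomial size in $d$ exactly when it can be replaced by a single tree of polylogarithmic depth.

\bigskip

{\bf Related Work.}
Local regression with forest weights is studied by Bloniarz et al.\ (2016) and Friedberg et al.\ (2020). The theory of full bandwidth matrices includes the expansions of Ruppert and Wand (1994), the pointwise selection rule of Goldenshluger and Lepski (2008), and the oracle property of Conn and Li (2019) for one global matrix in a multi-index model. That work keeps $d$ fixed. Bengio, Delalleau and Le Roux (2005) give high dimensional lower bounds for kernel machines with a fixed kernel. We know of no earlier dimension-free description of what an arbitrary field of bandwidth matrices can represent.

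The closest results are in query complexity. If the value of a Boolean function can be certified at every input by $k$ coordinates, then the function has a decision tree of depth $k^2$ (Blum and Impagliazzo 1987; Tardos 1989). Approximate versions under product measures are due to Kahn, Saks and Smyth (2011), Smyth (2002) and Harsha, Jain and Radhakrishnan (2016). We borrow from this literature the plan of querying whatever many certificates have in common. There, two certificates either share a coordinate or are independent. Kernel windows have no such dichotomy, since they are soft, point in a continuum of directions and can be extremely thin. We replace the dichotomy by an overlap inequality for normal laws, and we replace coordinate queries by noisy linear measurements, as in stochastic localization (Eldan 2013; El Alaoui and Montanari 2022). Our lower bounds for trees adapt an argument of Schramm and Steif (2010).

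\bigskip

{\bf Paper Outline.}
Section \ref{sec:def} defines the smoothers. Section \ref{sec:main} states the comparison with trees, and Section \ref{sec:grow} explains how the tree is obtained. Section \ref{sec:ex} gives two examples and Section \ref{sec:disc} discusses what remains open. The main proofs are in the appendix.

\section{Guided Smoothers}
\label{sec:def}

Let $X\sim\gamma=N(0,I_d)$ and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. Any nondegenerate normal design reduces to this one by an affine map. A predictor is a measurable function $f:\R^d\to[-1,1]$. It may be a fitted forest, a network or the regression function itself. The letters $C$ and $c$ denote positive absolute constants.

A {\em field} is a measurable map $x\mapsto A_x=H_x^{-2}$ from a set $G\subset\R^d$ to the positive semidefinite matrices. A zero eigenvalue is an infinite bandwidth, and the smoother abstains outside $G$. If the field was learned from a first sample, we condition on that sample. Define
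$$
K_x(y)=\exp\{-\tfrac12(y-x)^TA_x(y-x)\},\qquad
r_x(y)=\frac{K_x(y)}{\int K_x\,d\gamma}.
$$
The {\em window} at $x$ is the kernel weighted design $d\nu_x=r_x\,d\gamma$. With $\Sigma_x=(I+A_x)^{-1}$,
\begin{equation}\label{eq:window}
\nu_x=N(x-\Sigma_xx,\ \Sigma_x),\qquad
\int K_x\,d\gamma=(\det\Sigma_x)^{1/2}e^{-x^T(I-\Sigma_x)x/2}.
\end{equation}
We work with population smoothers. Let $p_x$ be the projection of $f$ onto the affine functions in $L^2(\nu_x)$. The local linear smoother $f_H(x)$ is $p_x(x)$ truncated to $[-1,1]$. The kernel smoother is $\bar f_H(x)=\int f\,d\nu_x$.

We summarize a field by three quantities:
\begin{align*}
N&=\int_G\|r_x\|^2\,d\gamma(x),\\
\epsilon&=\int_G\int(f-p_x)^2\,d\nu_x\,d\gamma(x),\\
w(y)&=\int_G r_x(y)\,d\gamma(x).
\end{align*}
We call $N$ the {\em degrees of freedom}. From $n$ observations with noise variance $\sigma^2$, the window at $x$ has effective sample size $n/\|r_x\|^2$, and the leading term of the integrated variance of the kernel smoother is $\sigma^2N/n$. The {\em misfit} $\epsilon$ measures how well the reported local models describe $f$ on their own windows. It is the local fidelity loss of Ribeiro, Singh and Guestrin (2016). The {\em load} $w(y)$ is the total weight that a training point at $y$ receives from all target points.

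An {\em oblique tree} $T$ is a finite binary tree with splits of the form $v^Tx\ge t$ and with a constant in $[-1,1]$ at each leaf. Its average depth is the expected number of splits met by $X$.

\section{Smoothers and Trees}
\label{sec:main}

\subsection{The Comparison}

For some $\Lambda\ge1$ and $0<\delta\le1/2$, we make the following balance assumptions.

\smallskip

(A1) $w(y)\le\Lambda$ for all $y$.

\smallskip

(A2) $\gamma\{y: w(y)<1/\Lambda\}\le\delta$.

\smallskip

Assumption (A1) is the population form of the first condition in the consistency theorem of Stone (1977). Assumption (A2) says that little of the population is ignored. The population weights of any tree or forest have load identically one. For a constant field on $\R^d$, the law $w\,d\gamma$ is $N(0,I-\Sigma+\Sigma^2)$, and so
\begin{equation}\label{eq:const}
w\le\det(I-\Sigma+\Sigma^2)^{-1/2}.
\end{equation}
This is close to one when the eigenvalues $h_j$ of $H$ make $\sum_j\min(h_j^2,h_j^{-2})$ small.

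\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $\kappa=\log\{(N+1)\Lambda/\delta\}<\infty$. Then there is an oblique tree $T$ of average depth at most $C\kappa^2$ such that
$$
\|f-T\|^2\le C(\Lambda^3\epsilon+\delta).
$$
\end{theorem}

The depth depends on $\Lambda$ only through its logarithm. The theorem therefore also covers badly balanced smoothers whose misfit is correspondingly small. Its converse is as follows.

\begin{theorem}\label{thm:conv}
Let $T$ be an oblique tree of depth at most $D$, where $D\ge1$, and let $0<\delta\le1/2$. There is a field on $G=\R^d$ with
$$
w\le1+\delta,\qquad \log N\le CD\log(D/\delta),
$$
such that, for every predictor $f$,
$$
\epsilon+\|f-f_H\|^2+\|f-\bar f_H\|^2\le C(\|f-T\|^2+\delta).
$$
\end{theorem}

If $G=\R^d$ then $\int w\,d\gamma=1$. The bound $w\le1+\delta$ then gives $\int(1-w)_+d\gamma\le\delta$, and hence
\begin{equation}\label{eq:cover}
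\gamma\{w<1/2\}\le2\delta .
\end{equation}
For a kernel smoother that is this well balanced, the ordinary bias can replace the misfit.

\begin{corollary}\label{cor:bias}
Suppose that $G=\R^d$, $N<\infty$ and $w\le1+\delta$ with $0<\delta\le1/4$. There is an oblique tree of average depth at most $C\log^2\{(N+1)/\delta\}$ with $\|f-T\|^2\le C(\|f-\bar f_H\|+\delta)$.
\end{corollary}

Indeed,
$\epsilon\le\int f^2w\,d\gamma-\|\bar f_H\|^2\le\delta+2\|f-\bar f_H\|$,
and Theorem \ref{thm:main} applies with $\Lambda=2$ by (\ref{eq:cover}).

\begin{corollary}\label{cor:equiv}
Let $f_d$ be a predictor on $\R^d$ for each $d$. The following are equivalent, where the polylogarithmic bounds may depend on $\eta$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there are fields with $w\le2$, $\gamma\{w<1/2\}\le\eta$, $\epsilon\le\eta$ and $\log N\le{\rm polylog}(d)$.
\item[(ii)] For every $\eta>0$ there are fields on $\R^d$ with $w\le1+\eta$, $\|f_d-\bar f_H\|^2\le\eta$ and $\log N\le{\rm polylog}(d)$.
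\item[(iii)] For every $\eta>0$ there are oblique trees of depth ${\rm polylog}(d)$ with $\|f_d-T\|^2\le\eta$.
\end{enumerate}
\end{corollary}

Theorem \ref{thm:conv} and (\ref{eq:cover}) show that (iii) implies (i) and (ii). Theorem \ref{thm:main} and Corollary \ref{cor:bias} give the reverse implications, because cutting a tree of average depth $D$ at depth $\lceil D/\eta\rceil$ adds at most $4\eta$ to its squared error.

\subsection{Discussion of Other Criteria}

One might ask only that $f_H(x)$ be close to $f(x)$, with no requirement on fit or balance. But a matrix can be tuned so that errors in different directions cancel (Terrell and Scott 1992). In high dimensions there is a more basic problem: a kernel centered at $x$ can be aimed elsewhere. Let $x'$ be $x$ with its first coordinate set to zero. For any number $a$, put
$$
u=e_1+(a-x_1)x'/|x'|^2,\qquad A_x=uu^T/h^2.
$$
Then $K_x(y)=\exp\{-(u^Ty-a)^2/2h^2\}$, and $|u-e_1|$ is of order $d^{-1/2}$ for typical $x$. For large $d$ the window is essentially the slab $y_1\approx a$, wherever $x$ lies. By varying $a$ with $x$, a field can reproduce any prediction that appears as the average of $f$ on some such slab. Those slabs may lie in a rare region that says nothing about the rest of the space. This is why some condition on the load is needed.

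\section{Growing the Tree}
\label{sec:grow}

Write a window as $\nu=N(m,I-B)$ with $0\preceq B\prec I$, and define
$$
S(\nu)=B+mm^T.
$$
This matrix records the directions in which the window is narrow or displaced. For $\nu_x$ we have $B=(I+H_x^2)^{-1}$. Two windows that use different directions must overlap, however thin they are.

\begin{lemma}\label{lem:overlap}
Let $\nu$ and $\nu'$ be such laws, with densities $r$ and $r'$ relative to $\gamma$. If $\tr\{S(\nu)S(\nu')\}\le1/4$, then $\int rr'\,d\gamma\ge1/3$.
\end{lemma}

We first slice each window along its fitted slope, so that $f$ is nearly constant on the slices. To predict at a new point, we average $S$ over the windows that may contain the point and measure the point along the leading eigenvector. We then restandardize and repeat, until the leading eigenvalue is below $c/\kappa$.

A window has a budget of order $\kappa$, and each measurement uses at least $c/\kappa$ of it on average. This accounts for the depth $\kappa^2$. At the end a typical window still has $\tr\,S\le C\kappa$, so it overlaps most other windows by Lemma \ref{lem:overlap}. Overlapping windows report nearly the same value on average, by (A1). Hence $f$ is nearly constant on what remains.

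\section{Examples}
\label{sec:ex}

\subsection{A Forest With No Small Smoother}

Let $\phi(u)=1$ if $|u|$ exceeds the median of $|X_1|$, and let $\phi(u)=-1$ otherwise. For odd $d$ consider
\begin{equation}\label{eq:vote}
f(x)={\rm sign}\sum_{j=1}^d\phi(x_j).
\end{equation}
This is the majority vote of $d$ axis-parallel trees with two splits each.

\begin{theorem}\label{thm:vote}
For the forest (\ref{eq:vote}), every field that satisfies (A1) and (A2) with $\Lambda^3\epsilon+\delta\le c$ has $(N+1)\Lambda/\delta\ge e^{c\sqrt d}$.
\end{theorem}

This confirms, in our setting, the suspicion of Verdinelli and Wasserman. The failure is not due to their formula for $H_x$, since the theorem covers every rule for choosing it.

\subsection{The Square Is Needed}

Let $d=k^2$ and arrange $x$ as a $k\times k$ array. Define
\begin{equation}\label{eq:minmax}
g(x)=\min_i\max_j|x_{ij}|,\qquad f(x)={\rm sign}\{g(x)-t\},
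\end{equation}
where $t$ is the median of $g(X)$. This is a continuous form of the Boolean AND--OR function.

\begin{theorem}\label{thm:square}
For the predictor (\ref{eq:minmax}) and large $k$, there are fields satisfying (A1) and (A2) with $\kappa\le Ck\log k$ and $\Lambda^3\epsilon+\delta\to0$. Yet every oblique tree with $\|f-T\|^2\le1/4$ has average depth at least $ck^2/\log^8k$.
\end{theorem}

Thus $\kappa^2$ in Theorem \ref{thm:main} cannot be replaced by a smaller power of $\kappa$.

\bigskip

{\bf Remark:} In this example $\Lambda$ grows with $k$. We do not know whether the exponent two is needed when $\Lambda$ is bounded.

\section{Discussion}
\label{sec:disc}

Under our assumptions, explaining a black box by local linear fits and explaining it by one oblique tree are equally powerful, up to quasi-polynomial changes in size. This is a statement about approximation. The proof builds the tree from the field, but we do not claim that the construction is computationally efficient.

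Normality enters through Lemma \ref{lem:overlap}, and through the fact that windows remain normal after a noisy linear measurement. We have not treated compactly supported kernels or general log-concave designs. It would also be interesting to remove (A1). The corresponding step for Boolean certificates uses the inequality of Kahn, Saks and Smyth (2011), for which we know no Gaussian analogue.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agustsson, E. and Theis, L. (2020). Universally quantized neural compression. {\em NeurIPS}.

Bengio, Y., Delalleau, O. and Le Roux, N. (2005). The curse of highly variable functions for local kernel machines. {\em NIPS}.

Bloniarz, A., Talwalkar, A., Yu, B. and Wu, C. (2016). Supervised neighborhoods for distributed nonparametric regression. {\em AISTATS}.

Blum, M. and Impagliazzo, R. (1987). Generic oracles and oracle classes. {\em FOCS}.

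Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\em J. Funct. Anal.} 22.

Conn, D. and Li, G. (2019). An oracle property of the Nadaraya--Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. {\em IEEE Trans. Inform. Theory} 68.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\em Geom. Funct. Anal.} 23.

Friedberg, R., Tibshirani, J., Athey, S. and Wager, S. (2020). Local linear forests. {\em J. Comput. Graph. Statist.}

Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. {\em Bernoulli} 14.

Harsha, P., Jain, R. and Radhakrishnan, J. (2016). Partition bound is quadratically tight for product distributions. {\em ICALP}.

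Kahn, J., Saks, M. and Smyth, C. (2011). The dual BKR inequality and Rudich's conjecture. {\em Combin. Probab. Comput.} 20.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\em Random Structures Algorithms} 30.

O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge University Press.

Ribeiro, M., Singh, S. and Guestrin, C. (2016). ``Why should I trust you?'' Explaining the predictions of any classifier. {\em KDD}.

Ruppert, D. and Wand, M. (1994). Multivariate locally weighted least squares regression. {\em Ann. Statist.} 22.

Schramm, O. and Steif, J. (2010). Quantitative noise sensitivity and exceptional times for percolation. {\em Ann. of Math.} 171.

Smyth, C. (2002). Reimer's inequality and Tardos' conjecture. {\em STOC}.

Stone, C. (1977). Consistent nonparametric regression. {\em Ann. Statist.} 5.

Tardos, G. (1989). Query complexity, or why is it difficult to separate $NP^A\cap coNP^A$ from $P^A$ by random oracles $A$? {\em Combinatorica} 9.

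Terrell, G. and Scott, D. (1992). Variable kernel density estimation. {\em Ann. Statist.} 20.

Verdinelli, I. and Wasserman, L. (2021). Forest guided smoothing. arXiv:2103.05092.

Ziv, J. (1985). On universal quantization. {\em IEEE Trans. Inform. Theory} 31.

}

\section*{Appendix}

We write $\KL$ for Kullback--Leibler divergence. For $\nu=N(m,I-B)$ put $\ell(\nu)=-\log\det(I-B)$. Then
\begin{equation}\label{eq:kl}
\ell(\nu)\ge\tr B,\qquad
2\KL(\nu\|\gamma)=\ell(\nu)-\tr B+|m|^2\ge|m|^2 .
\end{equation}

\bigskip

{\sc Proof of Lemma \ref{lem:overlap}.}
Let $\xi,\xi'$ be independent $N(0,I)$ vectors, and set $a=m+iB^{1/2}\xi$ and $a'=m'+iB'^{1/2}\xi'$. A Gaussian integral gives $r(y)=\E\exp(a^Ty-a^Ta/2)$, and likewise for $r'$. Since $B,B'\prec I$, all integrals converge absolutely. Fubini's theorem gives $\int rr'd\gamma=\E\exp(a^Ta')$. Put
$$
U=B^{1/2}B'^{1/2},\qquad
J=\begin{pmatrix}0&U\\U^T&0\end{pmatrix},\qquad
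b=\begin{pmatrix}B^{1/2}m'\\B'^{1/2}m\end{pmatrix}.
$$
With $\zeta=(\xi,\xi')$ we have $a^Ta'=m^Tm'+ib^T\zeta-\zeta^TJ\zeta/2$. Hence
$$
\int rr'd\gamma=\det(I+J)^{-1/2}\exp\{m^Tm'-\tfrac12b^T(I+J)^{-1}b\}.
$$
The hypothesis reads $\tr(UU^T)+|b|^2+(m^Tm')^2\le1/4$. It implies $I+J\succeq I/2$. Also $\det(I+J)=\det(I-UU^T)\le1$. The integral is therefore at least $e^{-1/2-1/4}>1/3$. $\Box$

\bigskip

{\sc Proof of Theorem \ref{thm:main}.}
In this proof $Y$ denotes a point of $\R^d$, not a response.

\smallskip

{\em Step 1. Removing the slopes.}
Let $s^2=\delta/\Lambda^3$. For $x\in G$, draw $Y\sim\nu_x$ and let $\zeta=p_x(Y)+s\xi$ with $\xi\sim N(0,1)$ independent. Index new windows by $z=(x,\zeta)$. Let $\pi$ be the measure of $z$ when $x$ follows the restriction of $\gamma$ to $G$, so that $\pi$ has mass at most one. Let $\nu_z$ be the conditional law of $Y$ given $z$. It is normal with covariance $\Sigma_z\preceq I$. Put $r_z=d\nu_z/d\gamma$ and $c_z=\int f\,d\nu_z$. Then
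\begin{equation}\label{eq:refine}
\int r_z\,\pi(dz)=w,\qquad
\iint(f-c_z)^2d\nu_z\,\pi(dz)\le\epsilon':=\epsilon+s^2,
\end{equation}
because $c_z$ predicts $f(Y)$ at least as well as $\zeta$ does.

We have $r_z(y)=r_x(y)\rho_x(y,\zeta)$, where $\rho_x$ is the ratio of the conditional density of $\zeta$ given $y$ to its marginal density. A bivariate normal integral gives $\E\rho_x(Y,\zeta)=1+{\rm Var}_{\nu_x}(p_x)/s^2$. The variance is at most one because $p_x$ is a projection of $f$. By Cauchy--Schwarz,
\begin{equation}\label{eq:half}
\iint r_z^{1/2}d\nu_z\,\pi(dz)\le\{N(1+s^{-2})\}^{1/2}\le e^{C\kappa}.
\end{equation}

{\em Step 2. Assigning a window to each point.}
Add an index $\emptyset$ with $\nu_\emptyset=\gamma$ and $c_\emptyset=0$. Let $\pi'$ be $\pi$ plus a unit mass at $\emptyset$. The measure $P(dz,dy)=\pi'(dz)\nu_z(dy)$ has mass at most two.

Define a probability law $Q$ for a pair $(Z,Y)$ as follows. Draw $Y\sim\gamma$. If $w(Y)\ge1/\Lambda$, draw $Z$ from $r_z(Y)\pi(dz)/w(Y)$. Otherwise set $Z=\emptyset$. Then
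$$
Q\le\Lambda P,\qquad Q(Z=\emptyset)\le\delta .
$$
From now on $\E$ refers to $Q$. Let $Q_Z$ be the conditional law of $Y$ given $Z$. The chain rule for $\KL$, the bound $Q\le\Lambda P$, Jensen's inequality and (\ref{eq:half}) give
\begin{equation}\label{eq:info}
\begin{split}
\E\,\KL(Q_Z\|\nu_Z)&\le\log(2\Lambda),\\
\E\,\KL(Q_Z\|\gamma)&\le\log(2\Lambda)+\E\log r_Z(Y)\le C\kappa .
\end{split}
\end{equation}

Next we bound $\ell_z=\ell(\nu_z)$. Write $\nu_z=N(m_z,I-B_z)$, and put $k_z=\KL(\nu_z\|\gamma)$ and $u_z=\tr B_z/4-|m_z|^2/2$. By Jensen's inequality and (\ref{eq:half}), $\int e^{k_z/2}\pi(dz)\le e^{C\kappa}$. Moreover,
$$
\frac{\int e^{-|y|^2/2}d\nu_z}{\int e^{-|y|^2/2}d\gamma}
=\det(I-B_z/2)^{-1/2}\,e^{-m_z^T(2I-B_z)^{-1}m_z/2}\ge e^{u_z},
$$
so (A1) gives $\int e^{u_z}\pi(dz)\le\Lambda$. By (\ref{eq:kl}), $\ell_z\le6k_z+4u_z$. By convexity, $e^{\ell_z/16}\le e^{k_z/2}+e^{u_z}$. Consequently
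\begin{equation}\label{eq:ell}
\E e^{\ell_Z/16}\le e^{C\kappa},\qquad \E\ell_Z\le C\kappa .
\end{equation}

{\em Step 3. The measurements.}
Let $R=C_1\kappa$, with $C_1$ an absolute constant chosen in Step 5. We take noisy linear measurements $a_0,a_1,\ldots$ of $Y$. Let $F_t=(a_0,\ldots,a_{t-1})$. The conditional law of $Y$ given $F_t$ will be normal, say $\gamma_t=N(\mu_t,\Gamma_t)$, starting from $\gamma_0=\gamma$. Define
$$
L_t(z)=\int r_z\,d\gamma_t,\qquad d\nu_{z,t}=\frac{r_z}{L_t(z)}\,d\gamma_t .
$$
Had $Y$ been drawn from $\nu_z$, its conditional law given $F_t$ would be $\nu_{z,t}$, and the law of $F_t$ would change by the factor $L_t(z)$.

In the standardized coordinates $Y_t=\Gamma_t^{-1/2}(Y-\mu_t)$, the law $\nu_{z,t}$ is $N(m_{z,t},I-B_{z,t})$, where
$$
I-B_{z,t}=(I+\Gamma_t^{1/2}A_z\Gamma_t^{1/2})^{-1},\qquad A_z=\Sigma_z^{-1}-I\succeq0 .
$$
Put $S_{z,t}=B_{z,t}+m_{z,t}m_{z,t}^T$ and $M_t=\E[S_{Z,t}\mid F_t]$. This matrix is finite by the moment bound of Step 5, which also holds at each fixed time. If the largest eigenvalue of $M_t$ is at most $1/(40R)$, stop and set $\tau=t$. Otherwise choose measurably a leading unit eigenvector $v_t$ and observe
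$$
a_t=v_t^TY_t+\xi_t,
$$
where $\xi_t\sim N(0,1)$ is independent of everything else.

\smallskip

{\em Step 4. The number of measurements.}
Let $\ell_{z,t}=-\log\det(I-B_{z,t})$. It is nonnegative and equals $\log\det(\Gamma_t^{-1}+A_z)-\log\det\Gamma_t^{-1}$. A measurement adds $\Gamma_t^{-1/2}v_tv_t^T\Gamma_t^{-1/2}$ to $\Gamma_t^{-1}$. By the matrix determinant lemma,
$$
\ell_{z,t+1}-\ell_{z,t}=\log\frac{2-v_t^TB_{z,t}v_t}{2}\le-\frac12v_t^TB_{z,t}v_t .
$$
Summing and using (\ref{eq:ell}), we get $\E\sum_{t<\tau}v_t^TB_{Z,t}v_t\le C\kappa$.

For the means, let $b_t=\E[a_t\mid Z,F_t]$. Given $F_t$, the law of $a_t$ is $N(0,2)$ when $Y\sim\gamma$. It is $N(v_t^Tm_{z,t},\,2-v_t^TB_{z,t}v_t)$ when $Y\sim\nu_z$. Any law with mean $b$ has divergence at least $(b-m)^2/(2\sigma^2)$ from $N(m,\sigma^2)$. Apply the chain rule to the measurements up to time $\min(\tau,n)$, then the data processing inequality, and let $n\to\infty$. This gives
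\begin{align*}
\tfrac14\E\sum_{t<\tau}b_t^2&\le\E\,\KL(Q_Z\|\gamma),\\
\tfrac14\E\sum_{t<\tau}(b_t-v_t^Tm_{Z,t})^2&\le\E\,\KL(Q_Z\|\nu_Z).
\end{align*}
By (\ref{eq:info}), $\E\sum_{t<\tau}(v_t^Tm_{Z,t})^2\le C\kappa$. Both $v_t$ and the event $\{t<\tau\}$ are determined by $F_t$. Therefore
\begin{equation}\label{eq:tau}
\frac{\E\tau}{40R}\le\E\sum_{t<\tau}v_t^TM_tv_t\le C\kappa .
\end{equation}
In particular $\tau$ is finite almost surely. The same holds under $P$, since each $\nu_z\ll\gamma$.

\smallskip

{\em Step 5. The final windows.}
Let $k_{z,\tau}=\KL(\nu_{z,\tau}\|\gamma_\tau)$, and write $\E_P$ for integration against $P$ and the measurement noise. Jensen's inequality and Cauchy--Schwarz give
$$
\E_Pe^{k_{Z,\tau}/4}\le\E_P\left\{\frac{r_Z(Y)}{L_\tau(Z)}\right\}^{1/4}
\le\{\E_Pr_Z(Y)^{1/2}\}^{1/2}\{\E_PL_\tau(Z)^{-1/2}\}^{1/2}.
$$
The last expectation equals $\int\E L_\tau(z)^{1/2}\pi'(dz)\le2$. By (\ref{eq:half}) and $Q\le\Lambda P$, we get $\E e^{k_{Z,\tau}/4}\le e^{C\kappa}$. This $C$ does not depend on the measurement rule, and so does not depend on $C_1$.

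Call $z$ {\em cheap} if $z\ne\emptyset$ and $\tr S_{z,\tau}\le R$. By (\ref{eq:kl}) and Step 4, $\tr S_{z,\tau}\le\ell_z+2k_{z,\tau}$. Using (\ref{eq:ell}), Markov's inequality and $e^{-\kappa}\le\delta$, we can choose $C_1$ so that
$$
Q(Z\text{ is not cheap})\le2\delta .
$$
With this choice, (\ref{eq:tau}) reads $\E\tau\le C\kappa^2$.

\smallskip

{\em Step 6. The error.}
Let $\lambda$ be the conditional law of $Z$ given $F_\tau$, and let $q=\lambda\{z\text{ is not cheap}\}$. For $z,z'\ne\emptyset$ define
$$
O(z,z')=\frac{\int r_zr_{z'}\,d\gamma_\tau}{L_\tau(z)L_\tau(z')},\qquad
\Delta=\iint_{z,z'\ne\emptyset}O(z,z')(c_z-c_{z'})^2\lambda(dz)\lambda(dz').
$$
Away from $\emptyset$ we have $\lambda(dz)\le\Lambda L_\tau(z)\pi(dz)$. Also $\E\gamma_\tau=\gamma$ and $(c_z-c_{z'})^2\le2(f-c_z)^2+2(f-c_{z'})^2$. Thus (\ref{eq:refine}) and (A1) give
\begin{equation}\label{eq:pair}
\E\Delta\le4\Lambda^2\iint(f-c_z)^2\,w\,d\nu_z\,\pi(dz)\le4\Lambda^3\epsilon' .
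\end{equation}

Call two cheap indices {\em neighbors} if $\tr(S_{z,\tau}S_{z',\tau})\le1/4$. Lemma \ref{lem:overlap}, applied in standardized coordinates, gives $O(z,z')\ge1/3$ for neighbors. For cheap $z$, the stopping rule gives
$$
\lambda\{z':\tr(S_{z,\tau}S_{z',\tau})>1/4\}\le4\,\tr(S_{z,\tau}M_\tau)\le1/10 .
$$
Suppose that $q\le1/10$. Then the common neighbors of any two cheap indices $z,z''$ have $\lambda$-measure at least $1/2$. Let $h(z)$ be the $\lambda$-integral of $(c_z-c_{z'})^2$ over the neighbors $z'$ of $z$. Averaging over common neighbors gives
$$
(c_z-c_{z''})^2\le4h(z)+4h(z'').
$$
The integral of $h$ over cheap indices is at most $3\Delta$. Since $|c_z|\le1$,
$$
{\rm Var}(c_Z\mid F_\tau)=\frac12\iint(c_z-c_{z''})^2\lambda(dz)\lambda(dz'')\le12\Delta+4q .
$$
If $q>1/10$, the variance is at most $1\le10q$. By (\ref{eq:pair}) and Step 5,
$$
\E\,{\rm Var}(c_Z\mid F_\tau)\le48\Lambda^3\epsilon'+20\delta .
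$$
Finally, $\E\{f(Y)-c_Z\}^2\le\Lambda\epsilon'+\delta$. So the prediction $\hat c=\E[c_Z\mid F_\tau]$ satisfies
\begin{equation}\label{eq:error}
\E\{f(Y)-\hat c\}^2\le C(\Lambda^3\epsilon+\delta).
\end{equation}

{\em Step 7. From measurements to splits.}
We simulate each measurement by dithered quantization (Ziv 1985; Agustsson and Theis 2020). Let $L=2\chi_3$ and $U\sim{\rm Unif}(0,1)$ be independent, where $\chi_3$ is the length of a standard normal vector in $\R^3$. For a real number $u$ put
$$
j=\lfloor u/L+U\rfloor,\qquad a=L(j+\tfrac12-U).
$$
Given $L$, the difference $a-u$ is uniform on $[-L/2,L/2]$, whatever $u$ is. Hence $a-u\sim N(0,1)$. Scanning outward from zero finds $j$ with at most $|u|/L+3$ comparisons of the form $u\ge L(i-U)$, with $i$ an integer.

Apply this with $u=v_t^TY_t$ and fresh variables $(L_t,U_t)$. The joint law of $(Y,F_\tau)$ is unchanged, and each comparison is an oblique split of $Y$. Given $F_t$ we have $u\sim N(0,1)$, and $\E L^{-1}<\infty$. So the expected total number of splits is at most $C\E\tau\le C\kappa^2$.

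For each fixed sequence $(L_t,U_t)$, the procedure is a deterministic binary tree with predictions $\hat c$. By Markov's inequality, there is a sequence for which the error (\ref{eq:error}) and the average depth are both at most three times their expectations. Cutting this tree at a sufficiently large finite depth adds at most $\delta$ to the error. $\Box$

\bigskip

{\sc Proof of Theorem \ref{thm:conv}.}
We use two standard facts. A standard normal law conditioned on a convex set has covariance at most $I$ (Brascamp and Lieb 1976). A log-concave density on $\R$ with variance one is bounded by one (Lov\'asz and Vempala 2007).

Let $\alpha=c\delta$ with $c$ small, and let $h=(\alpha/D)^3$. Discard the leaves of measure less than $\alpha2^{-D}$. For a remaining leaf $E$, let $V$ be the span of the normals on its path, with projection $P_V$. Membership in $E$ depends only on $P_Vx$. Let $\Gamma$ be the covariance of $P_VX$ given $X\in E$, as an operator on $V$. Then $0\prec\Gamma\preceq I$. The conditional law has divergence $\log\{1/\gamma(E)\}$ from the standard normal law on $V$, and the normal law with the same two moments has no larger divergence. By (\ref{eq:kl}),
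\begin{equation}\label{eq:det}
\log\det\Gamma^{-1}\le D+2\log(2^D/\alpha).
\end{equation}

Define the {\em core} of $E$ to be the set of $x\in E$ such that
$$
|P_Vx|^2\le8\{D+\log(1/\alpha)\},\qquad
|v^Tx-t|\ge(\alpha/D)(v^T\Gamma v)^{1/2}
$$
for every split $(v,t)$ on the path. The first condition fails on a set of measure at most $\alpha^22^{-D}\le\alpha\gamma(E)$, by a $\chi^2$ tail bound. The second fails on a subset of $E$ of measure at most $2\alpha\gamma(E)$, by log-concavity. So the cores cover all but $4\alpha$ of the space.

On the core of $E$, let $A_x$ equal $h^{-2}\Gamma^{-1}$ on $V$ and zero on $V^\perp$. Outside the cores let $A_x=0$, so that $r_x=1$. By (\ref{eq:window}) and (\ref{eq:det}), there is $N_0$ with
$$
r_x\le N_0,\qquad \log N_0\le CD\log(D/\alpha).
$$
In particular $N\le N_0$. If $x$ is in the core of $E$ and $y\notin E$, some split $(v,t)$ separates them. By Cauchy--Schwarz,
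$$
(y-x)^TA_x(y-x)\ge\frac{\{v^T(y-x)\}^2}{h^2\,v^T\Gamma v}\ge(D/\alpha)^4 .
$$
For small $c$ it follows that
\begin{equation}\label{eq:leak}
r_x(y)\le N_0e^{-(D/\alpha)^4/2}\le\alpha .
\end{equation}

Now fix $y$. On $V$ we have $\Sigma_x\preceq h^2I$. By (\ref{eq:const}), the core of the leaf containing $y$ contributes at most $(1-h^2)^{-D/2}\le1+\alpha$ to $w(y)$. The other cores contribute at most $\alpha$ by (\ref{eq:leak}), and the remaining points at most $4\alpha$. Thus $w\le1+6\alpha\le1+\delta$.

Put $e(x)=\int\{f-T(x)\}^2d\nu_x$. On a core, (\ref{eq:leak}) gives $e(x)\le\int(f-T)^2d\nu_x+4\alpha$. Elsewhere $e(x)\le4$. Hence
$$
\E e(X)\le2\|f-T\|^2+20\alpha .
$$
This bounds both $\epsilon$ and $\|\bar f_H-T\|^2$.

For $f_H$, let $x$ be in a core and let $m_x$ be the mean of $\nu_x$. Write
$$
p_x(y)-T(x)=a+b^T\Sigma_x^{-1/2}(y-m_x),\qquad a^2+|b|^2\le e(x).
$$
At $y=x$ the standardized vector is $\Sigma_x^{1/2}P_Vx+P_{V^\perp}x$, and its first term has length at most one. Within a core, $a$ and $b$ depend only on $P_Vx$, while $P_{V^\perp}X$ is standard normal and independent of $P_VX$. So the cores contribute at most $3\E e(X)$ to $\|f_H-T\|^2$. By truncation, the other points contribute at most $16\alpha$. The triangle inequality completes the proof. $\Box$

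\bigskip

Both examples rest on the following Gaussian form of the argument of Schramm and Steif (2010). Let $X^s=e^{-s}X+(1-e^{-2s})^{1/2}X'$, where $X'$ is an independent copy of $X$.

\begin{lemma}\label{lem:ss}
Let $f:\R^d\to\{-1,1\}$ have mean zero. Suppose that $f$ is invariant under all sign changes and under a transitive group of permutations of the coordinates. If $\P\{f(X)\ne f(X^s)\}\le1/64$, then every oblique tree with $\|f-T\|^2\le1/4$ has average depth $D\ge s^2d/16$.
\end{lemma}

{\sc Proof.}
Let $P$ be the projection onto the span of the normals on the path of $X$. Let $F$ consist of the leaf of $X$ together with $PX$. Given $F$, the vector $(I-P)X$ is standard normal on the range of $I-P$. Also $\E\,\tr P\le D$.

Let $f=\sum_{j\ge1}f_j$ be the Hermite decomposition. Let $\theta_j$ be the symmetric tensor of $f_j$, scaled so that $|\theta_j|=\|f_j\|$. Given $F$, the function $f_j$ is a polynomial in $(I-P)X$ whose Hermite component of degree $j$ has tensor $(I-P)^{\otimes j}\theta_j$. Hence
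$$
\E[f_j^2\mid F]\ge\E[f_j\mid F]^2+|(I-P)^{\otimes j}\theta_j|^2 .
$$
Let $W_j$ be the $d\times d$ matrix obtained by contracting $\theta_j$ with itself over $j-1$ indices. The operator $I-(I-P)^{\otimes j}$ is at most the sum of the $j$ projections that apply $P$ to a single factor. So the last term above is at least $\|f_j\|^2-j\,\tr(PW_j)$. The symmetries of $f$ force $W_j=\|f_j\|^2I/d$. Taking expectations,
$$
\|\E[f_j\mid F]\|^2\le j(D/d)\|f_j\|^2 .
$$
For the high degrees,
$$
\sum_{j>1/s}\|f_j\|^2\le2\sum_j(1-e^{-js})\|f_j\|^2=4\P\{f(X)\ne f(X^s)\}\le1/16 .
$$
Since $T(X)$ is a function of $F$, we have $\|f-\E[f\mid F]\|\le1/2$. By the triangle inequality and Cauchy--Schwarz,
$$
\frac12\le\|\E[f\mid F]\|\le\sum_{j\le1/s}(jD/d)^{1/2}\|f_j\|+\frac14\le\frac1s(D/d)^{1/2}+\frac14 .\qquad\Box
$$

\bigskip

{\sc Proof of Theorem \ref{thm:vote}.}
The votes $\phi(X_j)$ are independent fair signs. Replacing $X$ by $X^s$ flips them independently with a probability $p(s)$ that tends to zero with $s$. The majority then changes with probability at most $C\sqrt{p(s)}$, uniformly in $d$ (Peres's theorem; see O'Donnell 2014, Chapter 5). So Lemma \ref{lem:ss} applies with an absolute $s$, and every tree with squared error at most $1/4$ has average depth at least $cd$. When $\Lambda^3\epsilon+\delta$ is small enough, Theorem \ref{thm:main} supplies such a tree. Hence $C\kappa^2\ge cd$. $\Box$

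\bigskip

{\sc Proof of Theorem \ref{thm:square}.}
Let $\Psi(u)=\P(|X_{11}|\le u)$ and $a=\Psi(u)^k$. Then $\P\{g(X)>u\}=(1-a)^k$, which gives $t\sim\sqrt{2\log k}$. We have $\Psi'\le(1+u)(1-\Psi)$ and $k(1-\Psi)\le\log(1/a)$. So for $|u-t|\le1$ and large $k$, the density of $g(X)$ is at most
\begin{equation}\label{eq:dens}
2(1+u)\,ka(1-a)^{k-1}\log(1/a)\le C\log^{3/2}k .
\end{equation}
The last bound follows by treating $a\ge k^{-2}$ and $a<k^{-2}$ separately.

\smallskip

{\em The trees.}
The function $g$ is $1$-Lipschitz in the maximum norm, and $\E|X^s-X|_\infty\le C\sqrt{s\log k}$. By (\ref{eq:dens}), for $0<b\le1$,
$$
\P\{f(X)\ne f(X^s)\}\le Cb\log^{3/2}k+C\sqrt{s\log k}/b .
$$
This is at most $1/64$ for $b=c\log^{-3/2}k$ and $s=c'\log^{-4}k$, with suitable constants. The predictor has mean zero. It is invariant under sign changes and under permutations of rows and of columns. Lemma \ref{lem:ss} gives the bound on the depth.

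\smallskip

{\em The smoother.}
Let
$$
G=\{x:\ |g(x)-t|>1/k,\ |x|_\infty^2\le8\log k\}.
$$
By (\ref{eq:dens}) and a normal tail bound, $\gamma(G^c)\le Ck^{-1}\log^{3/2}k$. For $x\in G$ choose a set $I(x)$ of $k$ coordinates as follows. If $g(x)<t$, take a minimizing row. If $g(x)>t$, take an entry of largest absolute value from each row. In both cases, $f(y)=f(x)$ whenever $y$ is within $1/k$ of $x$ in each coordinate of $I(x)$.

Let $A_x$ be $k^4$ times the projection onto these coordinates. By (\ref{eq:window}), $r_x\le N_0$ with $\log N_0\le Ck\log k$. Thus $N\le N_0$ and $w\le N_0$. Where $f(y)\ne f(x)$ we have $r_x(y)\le N_0e^{-k^2/2}$. Hence $\epsilon\le4N_0e^{-k^2/2}$.

To verify (A2), divide $G$ into classes according to $I(x)$ and to the grid cube of side $k^{-5/2}$ that contains $x_{I(x)}$. There are at most $J=e^{Ck\log k}$ classes. If $x$ and $y$ are in the same class, then $r_x(y)\ge K_x(y)\ge1/2$. The classes of measure less than $1/(kJ)$ have total measure at most $1/k$, and on all other classes $w\ge1/(2kJ)$. So for large $k$, (A1) and (A2) hold with $\Lambda=\max(N_0,2kJ)$ and $\delta=k^{-1/2}$. Then $\kappa\le Ck\log k$ and $\Lambda^3\epsilon+\delta\to0$. $\Box$

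\end{document}
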